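# A Uniqueness Threshold for Overcomplete Symmetric Nonnegative Matrix Factorization with Bernoulli Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Solvers for symmetric nonnegative matrix factorization (SymNMF) can be tested on $A=XX^\top$, where $X$ is an $n\times r$ matrix of independent Bernoulli($p$) entries. We ask when $X$ is the only solution. Let $p$ lie between order $1/r$ and any fixed negative power of $r$, and let $n$ grow at most polynomially in $r$. We prove that the threshold is $n=\max\{1/p,\,rp\}$, up to an arbitrarily small power of $r$. Above it, with high probability, every real nonnegative factor of $A$, of any width, consists of multiples of columns of $X$. At $p=r^{-1/2}$ this identifies $n^{\gamma}$ columns for any fixed $0<\gamma<2$. When $p$ is polynomially smaller than $r^{-1/2}$, we also find the limiting probability of uniqueness in the critical window.

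**Keywords:** Symmetric nonnegative matrix factorization; Identifiability; Completely positive cone; Dual certificate

## 1 Introduction

A nonnegative factor can be read as a clustering only if the data determine it. For a symmetric matrix $A\in\mathbb R^{n\times n}$, symmetric nonnegative matrix factorization is the problem

$$\text{(SymNMF)}\qquad \min_{Y\in\mathbb R^{n\times r},\,Y\ge0}\ \tfrac12\|A-YY^\top\|_F^2. \tag{1}$$

Liang [12] solves (1) by an approximate augmented Lagrangian method. The noiseless test matrices there are

$$A=XX^\top,\qquad X\in\{0,1\}^{n\times r}\text{ with independent Bernoulli}(p)\text{ entries}, \tag{2}$$

with $p=2/r$, and solution quality is measured by the objective value. This leaves open whether a solver that reaches the value zero has found $X$. We ask how many rows are needed for that, and how the answer depends on $p$.

The closest uniqueness results fall into three groups. The first assumes $\operatorname{rank}A=r$, and hence $n\ge r$. It includes separability [3], the sufficiently scattered condition of Huang, Sidiropoulos and Swami [8], and the local rigidity theory of Krone and Kubjas [9]. The second uses the zero pattern of $A$. Shaked-Monderer [14] characterized uniqueness when the graph of $A$ is triangle free. This permits $r>n$, but allows at most two nonzero entries in a column. The third recovers a factor that is known to be discrete: a Boolean matrix with many more rows than columns [2], linearly independent binary or sign components [10, 13], a uniform hypergraph [1], or the cliques of an intersection graph [6]. Such results do not address the other real solutions of (1).

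In this paper, we show that the threshold for (2) is $n\approx\max\{1/p,\,rp\}$, which can be as small as $\sqrt r$. For example, $X$ is unique with high probability when $p=r^{-0.4}$ and $n=\lceil r^{0.61}\rceil$. There $X$ is far from having full column rank and $A$ has no zero entry, so the criteria above do not apply. The term $rp$ is analogous to the number of linear measurements that determine a sparse nonnegative vector [4]. Here, however, the measurement matrix is the unknown $X$ itself.

The main proof constructs a copositive matrix whose nonnegative zeros are exactly the multiples of the columns of $X$. It adapts the golfing scheme of Gross [7] and the light–heavy splitting of Kahn and Szemerédi [5]. For the critical window we extend the comparison-matrix argument used in [14] to larger cliques.

Our notation is the following. 1) $x_j$ is the $j$-th column of $X$, $S_j$ is its support, and $|S_j|$ is its weight. 2) $s=np$, $c=rp$ and $\lambda=rp^2$. 3) $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|_2$ is the Euclidean or spectral norm. 4) $\circ$ is the entrywise product, $\mathbf 1$ is an all-ones vector, and $\mathbf 1_K$ is the indicator of $K$. 5) $\operatorname{dg}(G)$ is the diagonal part of $G$, and $G^\circ=G-\operatorname{dg}(G)$. 6) $X_P$ is $X$ with the rows outside $P$ set to zero. 7) Distinct indices $i,k$ are neighbors if $A_{ik}>0$, and a clique is a set of mutual neighbors. 8) Limits are taken as $r\to\infty$, and "whp" means with probability tending to one.

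Section 2 states the results and proves the lower bound. Section 3 constructs the copositive certificate. Section 4 treats the critical window, including the data of [12], and Section 5 concludes.

## 2 Uniqueness of the Planted Factor

### 2.1 Main Results

We call $X$ *unique* if every $Y\in\mathbb R_+^{n\times r}$ with $YY^\top=A$ is a column permutation of $X$. We call $X$ *strongly unique* if two conditions hold:

- the matrices $x_jx_j^\top$ are linearly independent;
- whenever $Y\ge0$ has any number of columns and $YY^\top=A$, each column of $Y$ is a multiple of some $x_j$.

In the second condition, linear independence forces the squared coefficients belonging to each $x_j$ to sum to one. Thus a strongly unique $X$ is unique, and $A$ has completely positive rank exactly $r$.

**Theorem 1** *Fix $\eta\in(0,1)$. In model (2), suppose that $\eta/r\le p\le r^{-\eta}$, $n\to\infty$ and $n\le r^{1/\eta}$.*

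*(i) If $n\ge r^\eta\max\{1/p,\,rp\}$, then whp $X$ is strongly unique, and the matrices $x_jx_j^\top$ generate an $r$-dimensional exposed face of the completely positive cone.*

*(ii) If $n\le\max\{1/p,\,rp/4\}$, then whp $X$ is not unique.*

**Theorem 2** *Fix $\eta\in(0,1/2)$. In model (2), suppose that $\eta/r\le p\le r^{-1/2-\eta}$, $n\to\infty$, $n\le r^{1/\eta}$, and*

$$rp\to c_*\in(0,\infty],\qquad np-\log r-\log\log r\to t\in[-\infty,\infty].$$

*Then the probabilities of uniqueness and of strong uniqueness both tend to*

$$\exp\big(-(1-e^{-c_*})e^{-t}\big).$$

**Remark 3** (i) For $p=r^{-\alpha}$ and $n=\lceil r^\beta\rceil$ with $0<\alpha\le1$ and $\beta>0$, the phase boundary is $\beta=\max\{\alpha,1-\alpha\}$. Taking $\alpha=1/2$ gives uniqueness with about $n^\gamma$ columns for any $0<\gamma<2$. No exponent above $2$ is possible, because the completely positive rank is at most $n(n+1)/2$.

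(ii) Symmetry is essential. For $r>n$, the nonsymmetric problem always has the uninformative solution $A=[A,\,0][I,\,0]^\top$.

### 2.2 Certificates and Obstructions

**Lemma 4** *Let the $x_jx_j^\top$ be linearly independent, and let $C$ be symmetric with $x_j^\top Cx_j=0$ for all $j$. Suppose that $y^\top Cy>0$ whenever $y\ge0$ is supported on a clique and is not a multiple of a column of $X$. Then $X$ is strongly unique.*

**Proof.** If $Y\ge0$ and $YY^\top=A$, each column $y$ of $Y$ is supported on a clique. The numbers $y^\top Cy$ are nonnegative and sum to $\operatorname{tr}(CA)=0$, so all of them vanish. ■

The first obstruction below is well known [8, 11, 14].

**Lemma 5** *$X$ is not unique in either of the following cases.*

*(a) $S_j\subseteq S_l\ne\emptyset$ for some $j\ne l$.*

*(b) Some row $i$ has support $K$ with $|K|>n$, and after row $i$ is deleted, the affine hull of the columns indexed by $K$ contains $0$.*

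**Proof.** (a) Replace $(x_j,x_l)$ by $(x_j\cos\phi+x_l\sin\phi,\ x_l\cos\phi-x_j\sin\phi)$. Small $\phi>0$ give infinitely many nonnegative factors.

(b) Let $\mathcal V$ be the space of vectors supported on $K$ and orthogonal to all other rows. Then $\dim\mathcal V\ge2$. Some vector of $\mathcal V$ has coordinate sum one, so the projection $u$ of $\mathbf 1_K$ onto $\mathcal V$ is nonzero. Adding $v\in\mathcal V$ to row $i$ preserves $XX^\top$ exactly when $\|v+u\|_2=\|u\|_2$. This is a sphere of positive dimension through $0$, and its points near $0$ keep the row nonnegative. ■

**Proof of Theorem 1(ii).** Whp $X\ne0$, since $nrp\to\infty$. If $n\le1/p$, each column is zero with probability at least $1/4$, so Lemma 5(a) applies whp.

Suppose $n\le rp/4$. Whp the first row has at least $3n$ ones. Reveal the corresponding columns one at a time, omitting their first entry. For a Bernoulli($p$) vector $b$ and any fixed $a$, we have $\mathbb P(a^\top b=1)\le1/2$. To see this, write $b=\xi\circ\xi'$ with independent Bernoulli($2p$) and Bernoulli($1/2$) vectors. Given $\xi$, either $a^\top b$ is identically zero, or flipping one fixed coordinate of $\xi'$ changes it.

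An affine subspace that misses $0$ lies in a hyperplane $a^\top b=1$. Hence, while the hull of the revealed columns misses $0$, each new column raises its dimension with conditional probability at least $1/2$. The probability that the hull still misses $0$ after $3n$ columns is at most $\mathbb P(\mathrm{Bin}(3n-1,1/2)\le n-1)\to0$. Lemma 5(b) completes the proof. ■

## 3 The Copositive Certificate

In this section, we assume the hypotheses of Theorem 1(i). Let $Z=X-p\mathbf 1\mathbf 1^\top$, with columns $z_j$, and put

$$\omega^2=c+s,\qquad \varepsilon^2=\frac{1+p\omega^2}{s}=\frac{1+\lambda+sp}{s},\qquad \sigma_P=|P|p(1-p).$$

We repeatedly use

$$\varepsilon\le2r^{-\eta/2},\qquad \max\{1/s,\,p\}\le\varepsilon^2,\qquad \max\{1+\lambda,\ 1+sp,\ p\omega^2\}\le s\varepsilon^2. \tag{3}$$

An event is *overwhelming* if it fails with probability $O(r^{-d})$ for every $d$. We write $\xi\prec a$ if $|\xi|\le r^\delta a$ is overwhelming for every $\delta>0$. All such estimates are uniform in their indices, so they persist under maxima over polynomially many indices.

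Our only concentration tool is Bernstein's inequality [15, Theorem 1.6]. Let $T_k$ be independent centered $d_1\times d_2$ matrices with $\|T_k\|_2\le b_0$. Suppose that $\sum\mathbb ET_kT_k^\top$ and $\sum\mathbb ET_k^\top T_k$ have norm at most $v^2$. Then

$$\mathbb P\Big(\big\|\textstyle\sum_kT_k\big\|_2>2(v\sqrt u+b_0u)\Big)\le(d_1+d_2)e^{-u}. \tag{4}$$

In polynomial dimensions this gives $\|\sum T_k\|_2\prec v+b_0$. By truncation, that conclusion also holds for polynomially bounded summands with $\|T_k\|_2\prec b_0$. In particular, for $j\ne l$ and a fixed row set $P$,

$$\begin{gathered}\|Z\|_2\prec\omega,\qquad \textstyle\sum_jX_{ij}\prec c,\qquad |S_j\cap S_l|\prec1+sp,\\ (Z_P^\top\mathbf 1)_j\prec\sqrt s,\qquad (Z_P^\top Z_P)_{jj}-\sigma_P\prec\sqrt s.\end{gathered} \tag{5}$$

For vectors $y$, symmetric $n\times n$ matrices $E$, and $n\times r$ matrices $F$, define

$$\|y\|_s^2=s\|y\|_2^2+\|y\|_1^2,\qquad \|E\|_s=\sup_{y\ne0}\frac{|y^\top Ey|}{\|y\|_s^2},$$

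$$N(F)=\max\Big\{\max_{i,j}\frac{|F_{ij}|}{X_{ij}+p},\ \frac{\|F\|_2}{\omega}\Big\}.$$

Then $N(Z_P)\prec1$, and $N(FD)\le N(F)\|D\|_\infty$ for diagonal $D$.

We will pass from indicators to general vectors by *binary expansion*. For any fixed $d$, a vector with $\|y\|_\infty=1$ is, up to entrywise error $r^{-d}$, a sum of $O(\log r)$ vectors $\pm2^{-m}\mathbf 1_K$. Each term is dominated entrywise by $|y|$, and so has $s$-norm at most $\|y\|_s$. For large $d$, the error is negligible in quadratic forms with polynomially bounded coefficients.

### 3.1 Correction with Independent Rows

A copositive matrix $C$ that vanishes at every $x_j$ must satisfy $X\circ(CX)=0$. We first show how to correct a small violation of these equations.

A *$P$-matrix* is an $n\times r$ matrix that vanishes outside the rows $P$ and is a function of $X_P$. We write $R\in\mathcal E(P,a)$ if $\|R\|_\infty\prec a$ and $X\circ R=X\circ F$ for some $P$-matrix $F$ with $N(F)\prec a$.

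**Lemma 6** *Let $P,Q$ be fixed disjoint row sets, and let $F$ be a $P$-matrix with $N(F)\prec1$. Define*

$$B_0=FZ_Q^\top+Z_QF^\top,\qquad B=B(F,Q)=B_0-p\operatorname{Diag}(B_0\mathbf 1).$$

*Then $\|B-B_0\|_\infty\prec s\varepsilon$, $\|B\|_s\prec1$, and*

$$BX-\sigma_QF-Z_Q\operatorname{dg}(F^\top Z)\in\mathcal E(P\cup Q,\,s\varepsilon). \tag{6}$$

**Proof.** Condition on $X_P$. The entries of $F$ are $\prec1$, its row norms are $\prec\sqrt c$, its column norms are $\prec\sqrt s$, and $\|F\|_2\prec\omega$. Put $G=F^\top Z_P$ and $H=Z_Q^\top Z_Q-\sigma_QI$. The matrix in (6) equals

$$F\operatorname{dg}(H)+p\operatorname{Diag}(B_0\mathbf 1)(\mathbf 1\mathbf 1^\top-X)+Z_QG^\circ+FH^\circ. \tag{7}$$

By (5), the first term has $N$-norm $\prec\sqrt s\le s\varepsilon$.

*The second term.* It vanishes on the support of $X$. For $i\in P$, inequality (4) gives $(B_0\mathbf 1)_i\prec\sqrt{sc}+1$. For $k\in Q$, use $\|F^\top\mathbf 1\|_2\prec\omega\sqrt n$ and $\|F^\top\mathbf 1\|_\infty\prec s$ to get $(B_0\mathbf 1)_k\prec\omega\sqrt s+s$. Hence

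$$p\|B_0\mathbf 1\|_\infty\prec p\omega\sqrt s\le s\varepsilon,$$

which also proves the bound on $B-B_0$.

*The third term.* The rows and columns of $G$ have norm $\prec\omega\sqrt s$, and $\|G^\circ\|_2\prec\omega^2$. For $j\ne l$,

$$G_{jl}\prec(x_j+p\mathbf 1)^\top(x_l+p\mathbf 1)\prec1+sp.$$

Thus (4) gives $\|Z_QG^\circ\|_\infty\prec\omega\sqrt{ps}+1+sp\prec s\varepsilon$.

The rows of $X\circ(Z_QG^\circ)$ indexed by $Q$ are independent and centered, with norm $\prec s\varepsilon\sqrt c$. Their covariance $\Gamma$ satisfies $\Gamma_{ll}\prec p^2\omega^2s$ and

$$\Gamma_{ll'}=p^2(1-p)^2G_{ll'}G_{l'l}+p^3(1-p)\big(G^{\circ\top}G^\circ\big)_{ll'}\qquad(l\ne l').$$

By Cauchy–Schwarz, the first part has absolute row sums $\prec p^2\omega^2s$. Therefore

$$\|\Gamma\|_2\prec p^2\omega^2s+p^3\omega^4\prec ps^2\varepsilon^2.$$

Apply (4) with one summand for each row. The variance parameter is at most $\max\{n,r\}\|\Gamma\|_2$, so $\|X\circ(Z_QG^\circ)\|_2\prec s\varepsilon\omega$.

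*The fourth term.* Write $FH^\circ=\sum_{k\in Q}T_k$, where

$$(T_k)_{il}=Z_{kl}\sum_{j\ne l}F_{ij}Z_{kj}.$$

These matrices are independent and centered. The inner sum has variance $\prec\lambda$ and size $\prec\sqrt{1+\lambda}$. Hence $\|FH^\circ\|_\infty\prec\sqrt{s\lambda}+\sqrt{1+\lambda}\prec s\varepsilon$.

Let $U_k=X_P\circ T_k$. Since $\sum_lX_{il}|Z_{kl}|\prec1+\lambda$ for $i\in P$, the absolute row sums of $U_k$ are $\prec(1+\lambda)^{3/2}$. Its absolute column sums are $\prec s\sqrt{1+\lambda}$. Consequently,

$$\|U_k\|_2\prec(1+\lambda)\sqrt s\le s\varepsilon\omega.$$

With all columns restricted to $P$, we have

$$\mathbb EU_kU_k^\top\preceq p^2\sum_l\operatorname{Diag}(x_l)FF^\top\operatorname{Diag}(x_l)\preceq p^2\|F\|_2^2\sum_l\operatorname{Diag}(x_l),$$

and this has norm $\prec p\lambda\omega^2$. The diagonal entries of $\mathbb EU_k^\top U_k$ are $\prec p\lambda s$. Its off-diagonal entries are

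$$p^2(1-p)^2\sum_{i\in P}X_{il}X_{il'}F_{il}F_{il'},$$

whose absolute row sums are $\prec p^2sc=p\lambda s$. The total variance parameter is thus $\prec s\lambda\omega^2\le(s\varepsilon\omega)^2$. By (4), $\|X\circ(FH^\circ)\|_2\prec s\varepsilon\omega$.

This proves (6), with the $(P\cup Q)$-matrix $F\operatorname{dg}(H)+X\circ(Z_QG^\circ+FH^\circ)$.

*The bound on $\|B\|_s$.* Let $K,K'$ be row sets of the same size $b$. The vector $h=F^\top\mathbf 1_K$ has $\|h\|_2\prec\omega\sqrt b$ and $\|h\|_\infty\prec b$, simultaneously for all $K$. So $\mathbf 1_{K'}^\top Z_Qh$ has variance $\prec p\omega^2b^2\le sb^2$. Use (4) with $u=b\log^2r$ and take a union bound. Simultaneously for all such pairs,

$$\mathbf 1_{K'}^\top Z_QF^\top\mathbf 1_K\prec b(\sqrt{sb}+b).$$

For sets of sizes $a>b$, the larger indicator is $a/b$ times the average indicator of its $b$-element subsets. The bound then becomes $a(\sqrt{sb}+b)\le2\|\mathbf 1_K\|_s\|\mathbf 1_{K'}\|_s$. Binary expansion gives $\|B_0\|_s\prec1$. Finally, $B-B_0$ is diagonal, so $\|B-B_0\|_s\prec\varepsilon$. ■

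A single block reproduces $F$, but it also creates the term $Z_Q\operatorname{dg}(F^\top Z)$, which need not be small. A second block cancels that term.

**Lemma 7** *Let $|P|\le3n/4$, and let $F$ be a $P$-matrix with $N(F)\prec1$. For every fixed $m$ there is a symmetric $E$ with*

$$\|X\circ(EX-F)\|_\infty\prec\varepsilon^m,\qquad \|EX\|_\infty\prec1,\qquad \|E\|_s\prec1/s.$$

**Proof.** Choose $2m$ disjoint sets of size $\lfloor n/(8m)\rfloor$ outside $P$. Let $Q,Q'$ be two of them. Then $\sigma=\sigma_Q$ has order $s$. Set

$$D=\frac{\operatorname{dg}(F^\top Z)}{2\sigma},\qquad E_1=\frac{B(F,Q\cup Q')}{2\sigma}-\frac{B(Z_QD,Q')}{\sigma}.$$

Here $\|D\|_\infty\prec1$, and $Z_QD$ is a $(P\cup Q)$-matrix, so Lemma 6 applies to both blocks.

We compute modulo $\mathcal E(P\cup Q\cup Q',\varepsilon)$. The first quotient maps $X$ to $F+Z_QD+Z_{Q'}D$. By (5), the second maps $X$ to $Z_QD+Z_{Q'}D$. Hence

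$$E_1X-F\in\mathcal E(P\cup Q\cup Q',\varepsilon),\qquad \|E_1\|_s\prec1/s.$$

In particular, $X\circ(F-E_1X)=X\circ F_1$ for a $(P\cup Q\cup Q')$-matrix $F_1$ with $N(F_1)\prec\varepsilon$. Repeat the construction for $F_1$ with two unused sets. Every round gains a factor $\varepsilon$ in all bounds, so $E=E_1+\dots+E_m$ has the required properties. ■

### 3.2 Localization of a Quadratic Form

Partition the rows into $P_1,P_2,P_3$, with sizes differing by at most one. Summing over ordered pairs, put

$$M=\sum_{g\ne g'}Z_{P_g}Z_{P_{g'}}^\top,\qquad \theta=r^{-\eta/20},\qquad L=\theta^{-3}.$$

Then $\varepsilon\le2\theta^{10}$, $p\le\theta^{20}$ and $s\ge\theta^{-20}$. By (5), $|S_j|=(1+o(1))s$ and $|S_j\cap S_l|\prec s\varepsilon^2$. Thus, with overwhelming probability, every $y\in\mathbb R^n$ and every column set $J$ with $|J|\le2L$ satisfy

$$\sum_{j\in J}(x_j^\top y)^2\le(1+o(1))s\|y\|_2^2, \tag{8}$$

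$$\sum_{j,l\in J,\ j\ne l}\ \sum_{i\in S_j\cap S_l}|y_i|\le o(1)\sqrt s\,\|y\|_2. \tag{9}$$

Here (8) follows from Gershgorin's theorem for the Gram matrix, and (9) follows from Cauchy–Schwarz and $L^2\varepsilon\le2\theta^4$. All $o(1)$ terms are uniform in $y$ and $J$.

**Lemma 8** *With overwhelming probability, every $y\in\mathbb R^n$ admits a set $J$ with $|J|\le L$ and*

$$y^\top My\le\tfrac23\sum_{j\in J}(x_j^\top y)^2+o(1)\|y\|_s^2.$$

**Proof.** Call $j$ *heavy* for a nonempty row set $K$ if $|S_j\cap K|>\theta\|\mathbf 1_K\|_s$. By (8), fewer than $\lceil2\theta^{-2}\rceil$ columns are heavy for $K$. Let $h=Z_{P_g}^\top\mathbf 1_K$. If $j$ is not heavy, then $|h_j|\le\theta\|\mathbf 1_K\|_s$, because $p\le\theta$.

Fix $g\ne g'$ and condition on $X_{P_g}$. Consider all triples $(K',K,J)$ with

$$a=|K'|\ge b=|K|\ge1,\qquad |J|\le L,\qquad \max_{j\notin J}|h_j|\le\theta\|\mathbf 1_K\|_s.$$

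This family depends only on $X_{P_g}$. The sum

$$\sum_{k\in K'\cap P_{g'}}\ \sum_{j\notin J}Z_{kj}h_j$$

has variance $\prec p\omega^2ab\le s\varepsilon^2ab$, and its summands are bounded by $\min\{b,\theta\|\mathbf 1_K\|_s\}$. For each $a$ there are $e^{O((a+L)\log r)}$ triples. By (4) with $u=(a+L)\log^2r$, all these sums are simultaneously

$$\prec\ \varepsilon\sqrt{sab(a+L)}+\theta a\|\mathbf 1_K\|_s+bL\ \le\ 3\theta\|\mathbf 1_{K'}\|_s\|\mathbf 1_K\|_s. \tag{10}$$

The last step uses $a+L\le2aL$, $\varepsilon\sqrt{2L}\le\theta$ and $L\le\theta s$.

Now expand $y$ in binary, and let $J$ consist of the heavy columns of all sets in the expansion. Then $|J|=O(\theta^{-2}\log r)\le L$. By (10) and symmetry, the columns outside $J$ contribute $\prec\theta\|y\|_s^2$ to $y^\top My$.

For $j\in J$, use the inequality $\sum_{g\ne g'}a_ga_{g'}\le\frac23(a_1+a_2+a_3)^2$. It bounds the contribution of column $j$ by

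$$\tfrac23(z_j^\top y)^2\le\tfrac23(x_j^\top y)^2+2p\|y\|_1^2.$$

Since $pL\to0$, the lemma follows. ■

### 3.3 Proof of Theorem 1(i)

**Step 1. An approximate certificate.** Define

$$C_0=\tfrac12(sI+\mathbf 1\mathbf 1^\top)-\tfrac32\sum_{g<g'}B(Z_{P_g},P_{g'}).$$

Let $P=P_g\cup P_{g'}$. By (5) and (6), $B(Z_{P_g},P_{g'})X$ equals $\frac s3Z_P$ modulo $\mathcal E(P,s\varepsilon)$. We may replace $Z_P$ by $X_P$, because $s(X_P-Z_P)$ has entries at most $sp$ and agrees with $spZ_P/(1-p)$ on the support of $X$.

Similarly,

$$\mathbf 1\mathbf 1^\top X=s\mathbf 1\mathbf 1^\top+\sum_{g,g'}\mathbf 1_{P_g}\mathbf 1^\top Z_{P_{g'}}.$$

Each term of the sum has entries $\prec\sqrt s$, and on the support of $X$ it agrees with $Z_{P_g}\operatorname{Diag}(Z_{P_{g'}}^\top\mathbf 1)/(1-p)$. Altogether,

$$C_0X=\tfrac s2(\mathbf 1\mathbf 1^\top-X)+\sum_{g<g'}R_{gg'},\qquad R_{gg'}\in\mathcal E(P_g\cup P_{g'},s\varepsilon). \tag{11}$$

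**Step 2. An exact certificate.** Fix $m$ such that $\varepsilon^m\le(nr)^{-2}$ for large $r$. Applying Lemma 7 to the three errors in (11) gives a symmetric $E$ with

$$\|X\circ((C_0-E)X)\|_\infty\prec s\varepsilon^{m+1},\qquad \|EX\|_\infty\prec s\varepsilon,\qquad \|E\|_s\prec\varepsilon.$$

Apply Lemma 7 also to each $\{i\}$-matrix $X_{ij}e_ie_j^\top$, and call the result $E^{ij}$. On matrices $U$ supported within the support of $X$, define

$$\Phi(U)=X\circ\Big(\sum_{i,j}U_{ij}E^{ij}X\Big).$$

As an operator for $\|\cdot\|_\infty$, $\Phi$ differs from the identity by $\prec nr\varepsilon^m$. With overwhelming probability it therefore has an inverse of norm at most $2$.

Solve $\Phi(U)=X\circ((C_0-E)X)$, and set $E'=\sum U_{ij}E^{ij}$ and $C=C_0-E-E'$. Then $\|E'X\|_\infty\prec s\varepsilon$ and $\|E'\|_s\prec\varepsilon$. By (11),

$$(CX)_{ij}=0\ \text{ if }X_{ij}=1,\qquad (CX)_{ij}\ge s/4\ \text{ if }X_{ij}=0. \tag{12}$$

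The three blocks in $C_0$ sum to $M$ plus a diagonal matrix with entries $\prec s\varepsilon$. By Lemma 8, every $y\in\mathbb R^n$ thus admits $J$ with $|J|\le L$ and

$$y^\top Cy\ge\tfrac12\big(s\|y\|_2^2+(\mathbf 1^\top y)^2\big)-\sum_{j\in J}(x_j^\top y)^2-o(1)\|y\|_s^2. \tag{13}$$

Since $\Phi$ is onto and no $S_j$ is empty, for each $j$ some quadratic form equals one at $x_j$ and zero at every other column. Hence the $x_jx_j^\top$ are linearly independent.

**Step 3. A nonpositive value occurs only near a column.** Suppose $y\ge0$, $\|y\|_s^2=2$ and $y^\top Cy\le0$. Put $a_j=x_j^\top y\ge0$. From (13), (8) and (9),

$$1-o(1)\le\sum_{j\in J}a_j^2\le(1+o(1))s\|y\|_2^2,\qquad \sum_{j\in J}a_j\le\|y\|_1+o(1).$$

So both $s\|y\|_2^2$ and $\|y\|_1^2$ are at least $1-o(1)$. They sum to $2$, and hence both equal $1+o(1)$. Since $\max_Ja_j\ge\sum_Ja_j^2/\sum_Ja_j$, some $j$ has $a_j=1+o(1)$. For this $j$, put

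$$\tau=\frac{a_j}{|S_j|}=\frac{1+o(1)}s,\qquad u=y-\tau x_j,\qquad w=\sum_{i\notin S_j}y_i=o(1).$$

**Step 4. Such a vector is a multiple of the column.** By (12),

$$y^\top Cy=2\tau u^\top Cx_j+u^\top Cu\ge w/3+u^\top Cu.$$

Let $J'$ be the set that (13) assigns to $u$. We have $x_j^\top u=0$, and (9) for $J'\cup\{j\}$ gives

$$\sum_{l\in J'}|x_l^\top u|\le w+o(1)\sqrt s\,\|u\|_2.$$

Also $\|u\|_1\le w+\sqrt{|S_j|}\,\|u\|_2$, so $\|u\|_s^2\le4s\|u\|_2^2+2w^2$. Applying (13) to $u$, we obtain

$$0\ge y^\top Cy\ge w/3-3w^2+\tfrac s4\|u\|_2^2.$$

Since $0\le w=o(1)$, this forces $u=0$.

Thus $C$ is copositive, and its nonnegative zeros are exactly the nonnegative multiples of the $x_j$. It exposes the asserted face, and Lemma 4 gives strong uniqueness. ■

## 4 Sparse Synthetic Data

In this section, we prove Theorem 2. Columns of bounded weight occur in the critical window, so a different certificate is needed.

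We may pass to subsequences. Theorem 1(ii) covers $s\le1$, and Theorem 1(i), with $\eta/20$ in place of $\eta$, covers $s\ge r^{\eta/20}$. Assume therefore that $1\le s\le r^{\eta/20}$, and put $\ell=r^{\eta/10}$ and $q=\ell/n$. For large $r$,

$$n\le r^2,\qquad \ell^2rq^2\le\ell^4rp^2\le r^{-\eta}. \tag{14}$$

Whp all column weights are at most $\ell$, and $\sum_j|S_j|/n\to c_*$ in probability. Conditional on such weights, the supports are independent uniform subsets. Each contains $m$ prescribed indices with probability at most $q^m$.

### 4.1 Columns of Weight at Most One

Call a column of weight one *isolated* if no other column meets it. A column of weight at most one that is not isolated destroys uniqueness, by Lemma 5(a), provided $X\ne0$.

Conditional on the weights, fix finitely many columns of bounded weight. Whp their supports are disjoint. Because $rq^2\to0$, the numbers of other columns through their indices converge to independent Poisson variables of mean $c_*$, or to infinity if $c_*=\infty$. In particular, $k\ge1$ given columns of weight one are all isolated with probability tending to $e^{-kc_*}$.

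The numbers of columns of weight zero and one are binomial, with means asymptotic to $re^{-s}$ and $rse^{-s}$. If $t=-\infty$, their sum tends to infinity in probability, so whp $X$ is not unique.

If $t>-\infty$, then whp there is no zero column, and the number of columns of weight one is asymptotically Poisson with mean $e^{-t}$. The probability that all of them are isolated tends to

$$\exp\big(-(1-e^{-c_*})e^{-t}\big).$$

It remains to prove that, for $t>-\infty$, this event implies strong uniqueness outside an event of probability $o(1)$.

### 4.2 Intersections and Cliques

Let $\kappa=\lceil4/\eta\rceil$. Choose an integer $\kappa_1>8\kappa$ so large that $\kappa_2=\lceil3\kappa_1/\eta\rceil$ satisfies

$$\binom{\kappa_1}{2}>\kappa_2\binom{4\kappa}{2}. \tag{15}$$

Call a column *small* if its weight is at most $\kappa_1+8\kappa+1$, and *large* otherwise. Since $s\ge\log r$ eventually, the expected number of small columns is at most a power of $\log r$. Whp their total weight is at most $\ell$. Let $V$ be the union of their supports.

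Condition on the weights. Suppose some columns have been revealed and at most $\ell^2$ pairs of indices have been specified. By (14), the probability that at least $k$ unrevealed columns each contain a specified pair is at most

$$(\ell^2rq^2)^k\le r^{-\eta k}. \tag{16}$$

The following statements therefore hold whp.

(a) Two supports share at most four indices.

(b) Small supports are pairwise disjoint, and each large support meets $V$ at most once.

(c) For each large $j$, fewer than $\kappa$ other columns contain two indices of $S_j$, and fewer than $\kappa$ other large columns meet both $S_j\setminus V$ and $V$.

(d) For every $j$ and $i\notin S_j$, fewer than $\kappa$ columns contain $i$ and meet $S_j$.

(e) For every set of $\kappa_1$ indices, fewer than $\kappa_2$ columns contain two of its elements.

Indeed, (a) fails with probability at most $r^2(\ell q)^5\to0$, and two small supports intersect with probability at most $\ell q\to0$. The rest of (b) is (16) with $k=1$. Statements (c) and (d) follow from (16) with $k=\kappa$ and a union bound over $O(r^3)$ choices. Statement (e) fails with probability at most $n^{\kappa_1}r^{-\eta\kappa_2}\to0$.

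Let $T$ be a clique contained in no support. For each $j$, apply (a) and (d) to an index of $T\setminus S_j$. This gives $|T\cap S_j|<4\kappa$. Every pair in $T$ lies in some support, so (e) and (15) imply

$$|T|<\kappa_1. \tag{17}$$

### 4.3 The Certificate

For large $j$, let $B_j$ consist of $S_j\cap V$ and the intersections of $S_j$ with the columns counted in (c). Put $G_j=S_j\setminus B_j$. Then

$$b_j=|B_j|\le8\kappa+1,\qquad g_j=|G_j|\ge\kappa_1+1>b_j.$$

A pair in $S_j$ with an endpoint in $G_j$ lies in no other support. Moreover, an index of $G_j$ has at most one neighbor in $V$, since any such neighbor must belong to $S_j$.

Define a symmetric matrix $W\ge0$ as follows, with all unspecified entries zero.

- For large $j$, give weight $1/g_j$ to pairs between $B_j$ and $G_j$, and weight $(1-b_j/g_j)/(g_j-1)$ to pairs within $G_j$.
- For small $j$ with $|S_j|\ge2$, give weight $1/(|S_j|-1)$ to each pair in $S_j$.
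- For an isolated support $\{i\}$, set $W_{ii}=1$.

Each positive entry of $W$ belongs to exactly one support, and each support has such an entry. Hence the $x_jx_j^\top$ are linearly independent. The weights that come from large columns are at most $1/\kappa_1$.

Let $C=I-W$. The restriction of $W$ to $S_j$ is connected and has row sums one. Therefore the restriction of $C$ to $S_j$ is positive semidefinite, with kernel spanned by $x_j$.

Now let $T$ be a clique contained in no support. It contains no isolated support, and by (b) it meets at most one small support $S$. Put $T_0=T\cap S$ if this intersection has at least two elements, and $T_0=\emptyset$ otherwise.

No positive weight joins $T_0$ to $T\setminus T_0$. Such a weight would come from a large column $j$, and its endpoint in $G_j$ would have two neighbors in $V$. On $T\setminus T_0$, only large columns contribute weights. By (17) the row sums there are less than one, so that block of $C$ is positive definite. The block on $T_0$ is a principal submatrix of the block on $S$.

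Consequently, $C$ is positive semidefinite on $T$, and any nonzero null vector is a multiple of the column $\mathbf 1_S$. Lemma 4 gives strong uniqueness, which proves Theorem 2. ■

**Remark 9** For the density $p=2/r$ used in [12], the critical window is

$$n=\tfrac r2\big(\log r+\log\log r+t+o(1)\big),$$

and the limiting probability of uniqueness is $\exp(-(1-e^{-2})e^{-t})$.

For every finite $t$, the sufficiently scattered condition of [8] fails whp. That condition requires $\mathbf 1^\top v\ge\|v\|_2$ whenever $Xv\ge0$. The number of columns of weight two tends to infinity. By the Poisson limit in Section 4.1, whp one of them, say $j$, has its two indices covered by other columns $l$ and $l'$. Then $v=e_l+e_{l'}-e_j$ violates the requirement. So Theorem 2 goes beyond that condition even at the original density.

## 5 Conclusion

For sparse Bernoulli factors in the range of Theorem 1, SymNMF becomes unique at $n\approx\max\{1/p,\,rp\}$, which can be far below the number of columns. In the sparser range of Theorem 2, which includes the noiseless data of [12], we determined the critical window and its limit law. The results concern exact factorizations and do not assert that a local solver finds one. We have not removed the factor $r^\eta$ on the branch $n\approx rp$, and the noisy model is not treated here.
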